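# RetroBant: The Limit of Trust Scores in Byzantine Convex Optimization, and How to Pass It

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that holds a trial loss can train against a Byzantine majority by scoring each reported gradient. For finding stationary points, the method AutoBant matches the rate of SGD run on the honest workers alone. We ask whether any trust score can do the same for minimizing a smooth convex loss, and show that none can. One Byzantine worker of changing identity raises the number of rounds from order $\varepsilon^{-2}$ to order $\varepsilon^{-3}$, even when the trial function equals the objective. The bound covers every rule that weights the current reports using their inner products and the trial loss along their span. It allows arbitrary real weights and arbitrary averaging of the iterates, and AutoBant attains it. We then remove the barrier by scoring each report at earlier query points as well. The resulting method has the optimal accelerated rate of the honest workers against any number of attackers, and it never computes a trial gradient.

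## 1 Introduction

Most defenses against Byzantine workers need an honest majority. Molodtsov et al. (2025) avoid this with a trial function $\hat f$ stored on the server. Their method Bant weights each report by the decrease of $\hat f$ that it produces. Their method AutoBant minimizes $\hat f$ over all convex combinations of the reported steps. The honest average is one of these combinations, so each AutoBant step is at least as good for $\hat f$ as a step of honest SGD. As a result, the number of attackers does not appear in its bound on the gradient norm.

This suggests that a good trial function makes attackers harmless. For convex losses, however, the optimal rate of SGD comes from tracking the distance to a minimizer, which a trust score does not measure. This paper studies the following question.

*Given a perfect trial function, can some trust score minimize a convex loss as fast as the honest workers could alone?*

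**Setup.** A server and $n$ workers minimize $f:\mathbb R^d\to\mathbb R$. In round $t$ the server broadcasts a point, and worker $i$ returns a report $g_i^t$. Workers in $\mathcal G(t)$ return stochastic gradients of their losses $f_i$. The others return arbitrary vectors and may see the honest reports first. We assume $|\mathcal G(t)|\ge G\ge1$ and write $B=n-G$. The set $\mathcal G(t)$ may change in every round, but it is fixed before that round's samples are drawn.

## 2 Related work

**Trust scores.** Zeno (Xie et al. 2019), ByGARS (Regatti et al. 2020) and FLTrust (Cao et al. 2021) score reports on server data. MeritFed (Tupitsa et al. 2024) and AutoBant optimize the weights instead. Later work adds random projections (Shestakov et al. 2026) or searches convex hulls of Newton steps (Xu et al. 2026). The guarantees for Zeno, MeritFed, Bant and AutoBant concern *gradient norms or losses with a strong-convexity-type property*. We know of no lower bound for trust scores as a class.

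**Optimal convex rates.** Lan (2012) obtained the optimal accelerated stochastic rate without attackers. Alistarh et al. (2018) obtained near-optimal robust rates with a *fixed honest majority*. Dorfman et al. (2024) allow a *limited number of identity changes*, again with an honest majority. Gaucher et al. (2026) accelerate methods built on robust aggregators, which also *require an honest majority*.

**Lower bounds.** Karimireddy et al. (2021) showed that permutation-invariant methods have an error floor, but their server has *no trial function*. Wu et al. (2018) and Collins-Woodfin et al. (2024) showed that greedy stepsizes are too short on ill-conditioned noisy quadratics. That is a defect of *one stepsize rule*, and a well-chosen constant stepsize removes it. Our construction borrows the symmetry idea of the first work and the two-curvature geometry of the others. In our setting an attacker forces the slowdown on every rule, greedy or not.

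### Contributions

- **A lower bound for all trust scores.** Two attackers force $\Omega(L\sigma^2R^4/(G\varepsilon^3))$ rounds, and one attacker already forces order $\varepsilon^{-3}$. AutoBant matches the first bound for every $B$.
- **The optimal rate against any majority.** RetroBant needs $\mathcal O\big(\sqrt{LR^2/\varepsilon}+\sigma^2R^2/(G\varepsilon^2)\big)$ rounds. There are no logarithms and no dependence on $B$ or $d$. To our knowledge, this is the first such rate against a changing Byzantine majority for a server that only evaluates its trial function.
- **Extensions.** The $\varepsilon^{-2}$ rate is attainable with AutoBant's own form of update. Up to logarithms, it is also attainable with one trial evaluation per worker per round, which is the budget of Bant.

The paper is theoretical and reports no experiments.

## 3 Methodology

**Assumption 3.1.** The function $\hat f$ is convex and $L$-smooth. The functions $\hat f$ and $f$ have minimizers $\hat x^*$ and $x^*$ within distance $R$ of $x^0$. We write $f^*=f(x^*)$.

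**Assumption 3.2.** Given the past and $\mathcal G(t)$, the honest reports at a point $x$ are independent, with $\mathbb Eg_i^t=\nabla f_i(x)$ and $\mathbb E\|g_i^t-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 3.3.** For all $x$ and all honest $i$, we have $\|\nabla f_i(x)-\nabla\hat f(x)\|\le\delta$ and $\|\nabla f(x)-\nabla\hat f(x)\|\le\delta$.

In the notation of Molodtsov et al. (2025), Assumption 3.3 corresponds to $\delta_2=0$ and $\delta=2\sqrt{\delta_1}+\sqrt{\zeta(N)}$. Our lower bounds hold with $f_i=f=\hat f$.

**Definition 3.4.** A *trust-score rule* broadcasts $x^t$ and sets
$$x^{t+1}=x^t-\sum_{i=1}^n\omega_i^tg_i^t,\qquad \omega^t\in\mathbb R^n .$$
The weights may depend on private coins, on $\hat f$, and on everything that happened in earlier rounds, including who was Byzantine. They may depend on the current round only through the Gram matrix $(\langle g_i^t,g_j^t\rangle)_{i,j}$ and the whole function
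$$\phi_t(\omega)=\hat f\Big(x^t-\sum_i\omega_ig_i^t\Big),\qquad\omega\in\mathbb R^n.$$

The class contains Bant with any momentum parameter, and AutoBant with any stepsizes and subproblem accuracy. It contains Zeno and FLTrust when they use $\hat f$ and single gradient steps. It also contains plain averaging, Krum and the geometric median. It does not contain coordinate-wise rules, preconditioning, momentum on the gradients, or SimBant.

**Access to the trial function.** Our algorithms use $\hat f$ only through *probes*, meaning numbers $\langle\nabla\hat f(y),g\rangle$ for chosen $y$ and $g$. The quotient $(\hat f(y)-\hat f(y-hg))/h$ is a rescaled Bant score, and it differs from the probe by at most $Lh\|g\|^2/2$. Probes are therefore available from values to any accuracy, and we treat them as exact.

The regime of interest has far fewer than $d$ evaluations. A server that computes $\nabla\hat f$ could minimize $\hat f$ without any workers.

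## 4 Algorithms and Convergence Analysis

### 4.1 The limit of trust scores

**Theorem 4.1.** *Fix $L,R,\sigma>0$ and $G,B\ge1$. Put $L_*=L$ if $B\ge2$, and $L_*=\min\{L,\sigma/(R\sqrt{3G})\}$ if $B=1$. For every sufficiently small $\varepsilon>0$, let*
$$T=\Big\lfloor10^{-11}\,\frac{L_*\sigma^2R^4}{G\varepsilon^3}\Big\rfloor .$$
*There are an attack and an instance of dimension $\mathcal O(G^2T^2)$, satisfying Assumptions 3.1–3.3 with $f_i=f=\hat f$, with the following property. For every trust-score rule, with probability at least $3/4$,*
$$f(x)-f^*\ge\varepsilon\qquad\text{for all }x\in\operatorname{conv}\{x^0,\dots,x^T\}.$$
*The set $\{f\le f(x^0)\}$ lies within distance $R$ of $x^*$. If $B\ge G$, one may take $L_*=L$ and additive noise of norm at most $\sigma$.*

When $B=0$, plain averaging needs only order $\varepsilon^{-2}$ rounds. The first attacker therefore changes the exponent, however many honest workers there are.

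The instance has a flat block and a steep block of coordinates. Every step puts noise into the steep block. Once the steep gradient exceeds the flat one, the attacker sends a decoy. The decoy reverses the flat component of the gradient and enlarges the steep component just enough to tie with an honest report on every score. Reliable progress in the flat block is then possible only while the steep block is nearly solved, and keeping it so forces small steps.

The bound is attained inside the class.

**Proposition 4.2.** *Let Assumptions 3.1–3.2 hold with $f_i=f=\hat f$, and let $\{f\le f(x^0)\}$ lie within distance $R$ of $x^*$. Run AutoBant with stepsize $\gamma=\min\{1/L,\ G\varepsilon^2/(2L\sigma^2R^2)\}$. Under any attack, the expected number of rounds until $f(x^t)-f^*\le\varepsilon$ is at most*
$$\frac{8LR^2}{\varepsilon}+\frac{16L\sigma^2R^4}{G\varepsilon^3}.$$

Thus, for $B\ge2$ and small $\varepsilon$, AutoBant is an optimal trust-score rule on these problems, up to a constant factor. Both proofs are in Appendix B.

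### 4.2 Reaching the optimal rate: RetroBant

The decoy ties with an honest report at the current point, but it need not tie at earlier points. RetroBant uses those points. Its first component chooses convex weights so that the average report is close to a shifted trial gradient $\nabla\hat f(y)+w$. This is the greedy approximation scheme of Jones (1992) and Barron (1993).

> **Algorithm 1:** $\mathrm{Select}(y,w,b)$
>
> 1. Set $D_0=-bw$.
> 2. For $j=1,\dots,b$:
>    - Broadcast $y$ and receive $g_1,\dots,g_n$.
>    - Let $\hat g_j$ minimize $\|D_{j-1}+g-\nabla\hat f(y)\|^2$ over $g\in\operatorname{conv}\{g_1,\dots,g_n\}$.
>    - Set $D_j=D_{j-1}+\hat g_j-\nabla\hat f(y)$.
> 3. Return $\frac1b\sum_j\hat g_j$.

The second component is a standard accelerated scheme (Lan 2012) with a particular choice of shift.

> **Algorithm 2:** RetroBant
>
> **Parameters:** number of stages $K$, stage length $b$, stepsize $\gamma$. Put $\alpha_k=\gamma k$, $A_k=\sum_{j\le k}\alpha_j$ and $z^0=x^0$.
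>
> For $k=1,\dots,K$:
> 1. $y^k=(A_{k-1}x^{k-1}+\alpha_kz^{k-1})/A_k$
> 2. $w^k=\frac1{3\alpha_k}\Big(2(z^{k-1}-x^0)+\sum_{j<k}\alpha_j\nabla\hat f(y^j)\Big)$
> 3. $v^k=\mathrm{Select}(y^k,w^k,b)$
> 4. $z^k=z^{k-1}-\alpha_kv^k$ and $x^k=(A_{k-1}x^{k-1}+\alpha_kz^k)/A_k$
>
> **Output:** $x^K$

The vectors $w^k$ and $D_j$ are never formed. Each is a known vector plus a known linear combination of $\nabla\hat f(y^1),\dots,\nabla\hat f(y^k)$. Selection is therefore a convex quadratic program on the simplex, and its coefficients cost $k$ probes per worker.

The shift satisfies $3\alpha_kw^k=\sum_{j<k}\alpha_j(\nabla\hat f(y^j)-2v^j)$. This resembles error feedback (Stich et al. 2018), except for the factor $2$. With that factor, the selection controls both the accumulated error and the distance travelled.

For $\tau,\beta\ge0$, define
$$\gamma(\tau,\beta)=\min\Big\{\frac1{4L},\ \frac{2R}{K(K+1)\sqrt{\tau^2/K+2\beta^2}}\Big\}.$$

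**Theorem 4.3.** *Under Assumptions 3.1–3.3, run Algorithm 2 with stepsize $\gamma(\sigma/\sqrt{Gb}+\delta,\ \delta)$. After $T=Kb$ rounds, under any attack,*
$$\mathbb Ef(x^K)-f^*\le\frac{64LR^2}{K^2}+\frac{8\sigma R}{\sqrt{GT}}+27\delta R .$$

With $b=1$ and $\delta=0$, this is the rate of accelerated SGD on $G$ honest workers. The server is deterministic, so the attackers may know all of its data. Longer stages reduce the number of probes, as the following substitution shows.

**Corollary 4.4.** *Let $\varepsilon\le LR^2$, $K=\lceil\sqrt{128LR^2/\varepsilon}\,\rceil$ and $b=\max\{1,\lceil256\sigma^2R^2/(GK\varepsilon^2)\rceil\}$. Then the expected error is at most $\varepsilon+27\delta R$ after*
$$\mathcal O\Big(\sqrt{LR^2/\varepsilon}+\frac{\sigma^2R^2}{G\varepsilon^2}\Big)$$
*rounds, with at most $K$ probes per worker per round.*

The total number of probes per worker is of order $\varepsilon^{-5/2}$. For small $\varepsilon$, even this is below the number of rounds that any trust-score rule needs.

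The usual statistical lower bound does not give the server exact loss values. The next result shows that such values do not improve the leading term.

**Proposition 4.5.** *Let $T\ge4\sigma^2/(GL^2R^2)$, and let $d$ exceed an absolute constant. Consider any server that uses $T$ rounds and at most $d/2$ values or probes of $\hat f$. On some instance satisfying Assumptions 3.1–3.3 with $\delta=0$, its error is at least $\sigma R/(32\sqrt{GT})$ with probability at least $1/2$.*

The proofs are in Appendix C.

## 5 Extensions

### 5.1 Keeping the update of AutoBant

In Algorithm 2, take $b=1$, $K=T$, $\alpha_k=\gamma$ and $y^k=z^{k-1}$. The broadcast point then moves by $-\gamma\sum_i\omega_ig_i$ with $\omega$ in the simplex, exactly as in AutoBant. The output is the average iterate.

**Corollary 5.1.** *Under Assumptions 3.1–3.3, let $\tau=\sigma/\sqrt G+\delta$ and $\gamma=\min\{1/(2L),\ R/\sqrt{\tau^2T+2\delta^2T^2}\}$. This method satisfies*
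$$\mathbb Ef(x^T)-f^*\le\frac{16LR^2}{T}+\frac{8\sigma R}{\sqrt{GT}}+27\delta R .$$

The method falls outside Definition 3.4 only because it probes the current reports at earlier iterates. That information alone changes $\varepsilon^{-3}$ to $\varepsilon^{-2}$.

### 5.2 One probe per worker

Instead of looking back, the server can remove the attackers' bias by staying at one point for a random time. We use multilevel Monte Carlo (Giles 2015), which Dorfman et al. (2024) applied to honest-majority aggregators.

Let $J$ be the least positive integer with $2^J\ge\min\{K,\sigma^2/(G\delta^2)\}$, where the second entry is $\infty$ if $\delta=0$. Replace line 3 of Algorithm 2 by the following steps.

1. Privately draw $I\in\{0,\dots,J\}$ with $\mathbb P(I=j)=2^{-j}/J$ for $j\ge1$.
2. Run $\mathrm{Select}(y^k,0,2^I)$. Let $\bar g_j$ be the average of the first $2^j$ selected vectors.
3. Set $v^k=\bar g_0$ if $I=0$, and $v^k=\bar g_0+J2^I(\bar g_I-\bar g_{I-1})$ otherwise.

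**Theorem 5.2.** *This method uses at most $2K$ rounds in expectation and one probe per worker per round. It stores $\mathcal O(1)$ vectors between rounds. Under Assumptions 3.1–3.3, with the stepsize given in Appendix D,*
$$\mathbb Ef(x^K)-f^*=\mathcal O\Big(\frac{LR^2}{K^2}+\frac{\sigma R\log(2K)}{\sqrt{GK}}+\delta R\Big).$$

We do not know whether the logarithm is necessary at this budget.

# Appendix

## A General Inequalities and Lemmas

Write $\nu=\sigma/\sqrt G$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Assumptions 3.1–3.3 hold throughout this section.

**Lemma A.1.** *For fixed $y$ and $w$, the output $v$ of $\mathrm{Select}(y,w,b)$ satisfies*
$$\|v-\nabla\hat f(y)-w\|_{L^2}\le\sqrt{\|w\|^2+\nu^2/b}+\delta .$$

*Proof.* The honest average is feasible in every round. As an estimate of $\nabla\hat f(y)$, it has conditional bias at most $\delta$ and conditional variance at most $\nu^2$. Hence
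$$\mathbb E[\|D_j\|^2\mid\text{past}]\le(\|D_{j-1}\|+\delta)^2+\nu^2 .$$
By Minkowski's inequality, $d_j=\|D_j\|_{L^2}$ obeys $d_j^2\le(d_{j-1}+\delta)^2+\nu^2$. Induction gives $d_j\le\sqrt{d_0^2+j\nu^2}+j\delta$. Finally, $d_0=b\|w\|$ and $D_b/b=v-\nabla\hat f(y)-w$. ∎

The next lemma states what the outer loop needs from line 3.

**Lemma A.2.** *Suppose line 3 of Algorithm 2 returns any $v^k$ whose error $e^k=v^k-\nabla\hat f(y^k)$ satisfies*
$$\mathbb E\big[\|e^k-w^k\|^2\mid\text{earlier stages}\big]\le\|w^k\|^2+2\beta\|w^k\|+\tau^2.\tag{1}$$
*With stepsize $\gamma(\tau,\beta)$,*
$$\mathbb Ef(x^K)-f^*\le\frac{64LR^2}{K^2}+\frac{8\tau R}{\sqrt K}+12\beta R+7\delta R .$$

*Proof.* Translate so that $x^0=0$. Put $\nabla_k=\nabla\hat f(y^k)$, $s^k=\sum_{j\le k}\alpha_j\nabla_j$, $A=A_K$, and
$$\Phi_k=\tfrac12\|z^k\|^2+\tfrac12\|z^k+s^k\|^2 .$$
Both $\|s^k\|$ and $\|2z^k+s^k\|$ are at most $\|z^k\|+\|z^k+s^k\|\le2\sqrt{\Phi_k}$. By (1), smoothness and induction, $M=\max_{k\le K}\mathbb E\Phi_k$ is finite.

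Let $\ell_k$ be the tangent affine function of $\hat f$ at $y^k$. We have $x^k-y^k=-\alpha_k^2v^k/A_k$ and $L\alpha_k^2/A_k\le2L\gamma\le\frac12$. Smoothness therefore gives
$$A_k\hat f(x^k)\le A_{k-1}\ell_k(x^{k-1})+\alpha_k\ell_k(z^k)+\tfrac14\alpha_k^2\|v^k\|^2 .$$
Use $\ell_k\le\hat f$ at $x^{k-1}$ and at $\hat x^*$, and sum over stages:
$$A_k\big(\hat f(x^k)-\hat f(\hat x^*)\big)\le\sum_{j\le k}\Big(\alpha_j\langle\nabla_j,z^j\rangle+\tfrac14\alpha_j^2\|v^j\|^2\Big)-\langle s^k,\hat x^*\rangle.\tag{2}$$

Fix $k$ and drop the index from $\alpha,v,e,w$. Since $z^k=z^{k-1}-\alpha v$ and $z^k+s^k=z^{k-1}+s^{k-1}-\alpha e$, expanding the squares gives
$$
\begin{aligned}
&\alpha\langle\nabla_k,z^k\rangle+\tfrac14\alpha^2\|v\|^2+\Phi_k-\Phi_{k-1}\\
&\quad=-\alpha\langle2z^{k-1}+s^{k-1},e\rangle+\alpha^2\Big(\langle e,v\rangle-\tfrac14\|v\|^2+\tfrac12\|e\|^2\Big)\\
&\quad\le-3\alpha^2\langle w,e\rangle+\tfrac32\alpha^2\|e\|^2\\
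&\quad=\tfrac32\alpha^2\big(\|e-w\|^2-\|w\|^2\big).
\end{aligned}
$$
By (1), the last line has expectation at most $2\alpha\beta\sqrt M+\frac32\alpha^2\tau^2$.

Insert this into (2), together with the three bounds
$$\sum_{k\le K}\alpha_k^2\le\frac{4A^2}{3K},\qquad|\langle s^k,\hat x^*\rangle|\le\frac{\Phi_k}2+2R^2,\qquad2\beta A\sqrt M\le\frac M4+4\beta^2A^2 .$$
For every $k\le K$ we obtain
$$A_k\,\mathbb E\big[\hat f(x^k)-\hat f(\hat x^*)\big]+\tfrac12\mathbb E\Phi_k\le2R^2+2A^2\Big(\frac{\tau^2}K+2\beta^2\Big)+\frac M4\le4R^2+\frac M4 .$$
The last step uses the choice of $\gamma$. The first term on the left is nonnegative, so $M\le16R^2$. Consequently,
$$\mathbb E\big[\hat f(x^K)-\hat f(\hat x^*)\big]\le\frac{8R^2}A\le\frac{64LR^2}{K^2}+\frac{8\tau R}{\sqrt K}+12\beta R .$$

The point $x^K$ is a fixed convex combination of the $z^k$, so $\mathbb E\|x^K\|\le\sqrt{2M}\le6R$. Since $f-\hat f$ is $\delta$-Lipschitz,
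$$f(x^K)-f^*\le\hat f(x^K)-\hat f(\hat x^*)+\delta\|x^K-x^*\|.$$
Taking expectations finishes the proof. ∎

## B Proofs for Trust-Score Rules

Notation introduced in this section is local to it.

### B.1 The instance and the attack

An $L_*$-smooth function is $L$-smooth, so we may assume $L=L_*$. Put $\mu=64\varepsilon/R^2$ and $\kappa=L/\mu$. For the main statement of Theorem 4.1, take $k_*=\min\{B,2\}$ and $\eta=\kappa^{-1/k_*}$. For the statement about $B\ge G$, take $k_*=\eta=G$. Define
$$\pi=\frac\eta G,\qquad s^2=\frac{\pi\sigma^2}3,\qquad\rho=\frac{\mu^2R^2}{s^2}.$$
Then $\kappa\rho=3GL^2R^2/(\sigma^2\kappa\eta)$. If $\eta=1/\kappa$, this is at most $1$ by the definition of $L_*$. In the other cases it tends to zero with $\varepsilon$. So for small $\varepsilon$,
$$\kappa\ge96,\qquad\kappa\rho\le1,\qquad k_*\kappa\rho\le2.\tag{3}$$
The choice of $T$ gives
$$\Theta:=\frac{T\eta\rho}\kappa=\frac{3\cdot64^3\,TG\varepsilon^3}{L\sigma^2R^4}\le10^{-5}.\tag{4}$$

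**Objective.** Write $x=(y,z)\in\mathbb R^m\times\mathbb R^m$. The basis of $\mathbb R^m$ consists of a vector $e_0$, a further $10G^2T^2$ *noise vectors*, and $k_*T$ *reserved vectors*. Let $x^0=(Re_0,0)$, $Q_0=\mu R^2/2$, and
$$Q=\frac\mu2\|y\|^2+\frac L2\|z\|^2,\qquad f=\begin{cases}Q,&Q\le Q_0,\\2\sqrt{Q_0Q}-Q_0,&Q>Q_0.\end{cases}$$
This is the Huber function of $(\sqrt\mu\,y,\sqrt L\,z)$, so it is convex and $L$-smooth. Its minimizer is $0$, and $\{f\le f(x^0)\}$ lies in the ball of radius $R$.

The gradient is $h\cdot(\mu y,Lz)$, where $h=\min\{1,\sqrt{Q_0/Q}\}$. Set
$$p=\frac{\mu^2\|y\|^2}{s^2},\qquad q=\frac{L^2\|z\|^2}{s^2}.$$
From $h^2Q\le Q_0$ we get
$$h^2p\le\rho,\qquad\|\nabla f\|^2\le L\mu R^2=\kappa\rho s^2\le s^2.\tag{5}$$

**Honest reports.** Each honest worker is independently *active* with probability $\pi$, and otherwise reports $0$. An active worker draws a uniform noise vector with a random sign, denoted $u_i$, and reports
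$$g_i=\pi^{-1}\big(h\mu y+su_i,\ hLz+su_i\big).$$
The report is unbiased, and its second moment is at most $3s^2/\pi=\sigma^2$. If $\pi=1$, the noise is additive and has norm $\sqrt2\,s\le\sigma$.

**Attack.** In each round the Byzantine set is a fresh uniform $B$-subset of the workers. Let $\mathcal H$ be the set of active honest workers and $k=|\mathcal H|$. A round with $k\ge1$ is called

- *crowded* if $k>k_*$;
- *attacked* if $k\le k_*$ and $q\ge p>0$;
- *quiet* otherwise.

In an attacked round, a uniform $k$-subset $\mathcal D$ of the Byzantine workers takes unused reserved vectors $u_i$, with mean $\bar u$. These workers send the decoys
$$g_i=\pi^{-1}\big(-h\mu y+su_i,\ \lambda hLz+s(u_i-\theta\bar u)\big).$$
Here $\lambda=1+2p/q\le3$, and $\theta\in[0,1]$ is defined by
$$(1-\theta)^2=1-kh^2(\lambda^2-1)q .$$
Since $(\lambda^2-1)q\le8p$, the right side is at least $1-8k\rho\ge\frac12$ by (3) and (5). All other Byzantine reports are zero. In rounds that are not attacked, put $\mathcal D=\emptyset$ and $\lambda=1$.

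The probability that some noise vector is drawn twice in $T$ rounds is at most $1/20$. By coupling, we pay this probability and from now on analyze the process in which noise vectors are drawn without replacement. Every $u_i$ is then orthogonal to the other $u_j$ and to both blocks of the current and all earlier iterates.

### B.2 Three lemmas

For the weights $\omega$ chosen in a round, put $w_i=L\omega_i/\pi$ and
$$a=h\sum_{i\in\mathcal H}w_i,\qquad a'=h\sum_{i\in\mathcal D}w_i,\qquad W=\sum_{i\in\mathcal H\cup\mathcal D}w_i^2,\qquad c=\frac{a-a'}\kappa .$$
A superscript $+$ denotes the value after the round. The flat block evolves as
$$y^+=(1-c)y+\zeta,\qquad\zeta=-\frac sL\sum_{i\in\mathcal H\cup\mathcal D}w_iu_i.\tag{6}$$
If $\zeta=0$ then $c=0$, so $y$ never vanishes. Cauchy–Schwarz gives $a^2+a'^2\le kh^2W$. Together with (5), this yields
$$a^2+a'^2\le k\rho\,\frac Wp,\qquad c^2\|y\|^2\le2k\rho\,\|\zeta\|^2.\tag{7}$$

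The first lemma shows that the rule cannot tell the decoys from the honest reports.

**Lemma B.1.** *In an attacked round, given the past and $k$, the law of $c$ is symmetric about zero.*

*Proof.* The blockwise inner products of the nonzero reports, in units of $s^2/\pi^2$, are as follows.

| Pair $i,j$ | $y$-block | $z$-block |
|---|---|---|
| both in $\mathcal H$ | $h^2p+\mathbb I_{i=j}$ | $h^2q+\mathbb I_{i=j}$ |
| both in $\mathcal D$ | $h^2p+\mathbb I_{i=j}$ | $\lambda^2h^2q+\mathbb I_{i=j}-(2\theta-\theta^2)/k$ |
| one in each | $-h^2p$ | $\lambda h^2q$ |

The first two rows agree by the choice of $\theta$. The inner product with $(\mu y,Lz)$ is $hs^2(p+q)/\pi$ for a report in $\mathcal H$, and $hs^2(\lambda q-p)/\pi$ for a report in $\mathcal D$. These agree by the choice of $\lambda$.

These numbers determine the Gram matrix and the function $\omega\mapsto Q(x-\sum_i\omega_ig_i)$, and hence also $\phi_t$. So the weights depend on the current round only through the unordered pair $\{\mathcal H,\mathcal D\}$. Given the past and $k$, the ordered pair $(\mathcal H,\mathcal D)$ is uniform among pairs of disjoint $k$-sets. Swapping the two sets changes $c$ to $-c$. ∎

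The second lemma shows that moving in the flat block raises the ratio $q/p$, and that this ratio can fall only slowly.

**Lemma B.2.** *Let $S=\min\{q/p,2\}$. In every round with $k\rho\le1/4$,*
$$S^+\ge\min\{2,\ S+\kappa|c|-225k\rho\}.$$

*Proof.* Denote the right side by $r$. We may assume $k\ge1$ and $r>0$. We have
$$\Big\|\sum_{i\in\mathcal D}w_i(u_i-\theta\bar u)\Big\|^2\ge(1-\theta)^2\sum_{i\in\mathcal D}w_i^2\ge\frac12\sum_{i\in\mathcal D}w_i^2 .$$
Therefore
$$p^+=(1-c)^2p+W/\kappa^2,\qquad q^+\ge(1-a-\lambda a')^2q+W/2 .$$

Put $\Sigma=W/p$ and $v=\sqrt{a^2+a'^2}$. Then $\kappa|c|\le\sqrt2\,v$ and $|a+\lambda a'|\le\sqrt{10}\,v$. By (7), $v^2\le k\rho\Sigma$, so $c^2\le\Sigma/(2\kappa^2)$. Using $S,r\le2$ and $\kappa\ge96$,
$$
\begin{aligned}
\frac{q^+-rp^+}p&\ge S-r-4|a+\lambda a'|-4|c|+\frac\Sigma2-\frac{3\Sigma}{\kappa^2}\\
&\ge S-r+\kappa|c|-15v+\frac{v^2}{4k\rho}\\
&\ge S-r+\kappa|c|-225k\rho\ \ge\ 0 .
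\end{aligned}
$$
The second line uses $4\sqrt{10}+\sqrt2\,(1+4/\kappa)<15$, and the third minimizes over $v$. Hence $q^+/p^+\ge r$. ∎

Call round $t$ *short* if $|c_t|\le6k_t\rho$, and *long* otherwise. Let
$$P_t=\prod_{j<t,\ j\text{ short}}(1-c_j).$$
The third lemma shows that long steps add too much noise to be useful, even after averaging.

**Lemma B.3.** *Suppose $k_t\rho\le1/4$ for all $t<T$. Then there is a vector $\ell$ with $\|\ell\|^2\le2/R^2$ and $\langle\ell,y^t\rangle=P_t$ for all $t\le T$.*

*Proof.* Start with $\ell_0=y^0/R^2$. In a short round set $\ell_{t+1}=\ell_t$. In a long round set
$$\ell_{t+1}=\ell_t+c_tP_t\,\zeta_t/\|\zeta_t\|^2 .$$
Each $\zeta_t$ is orthogonal to $\ell_t$ and to $y^0,\dots,y^t$. By (6) and induction, $\langle\ell_t,y^j\rangle=P_j$ for all $j\le t$.

The quantity $\|\ell_t\|^2+P_t^2/\|y^t\|^2$ starts at $2/R^2$, so it suffices to show that it never increases. In a short round this follows from $\|y^{t+1}\|\ge|1-c_t|\,\|y^t\|$.

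In a long round put $N=2k_t\rho\le\frac12$, so that $|c_t|>3N$. By (7), the first term grows by at most $NP_t^2/\|y^t\|^2$. Also by (7),
$$\frac{\|y^{t+1}\|^2}{\|y^t\|^2}\ge1-2|c_t|+\frac{c_t^2}N\ge1+3N\ge\frac1{1-N}.$$
So the second term falls by at least $NP_t^2/\|y^t\|^2$. Take $\ell=\ell_T$. ∎

### B.3 Proof of Theorem 4.1

We show that, with the required probability, $P_t\ge1/4$ for all $t\le T$.

**A good event.** Each $k_t$ is binomial with mean $\eta$ and is independent of the past. If $k_*=G$, no round is crowded. Otherwise $\eta=\kappa^{-1/k_*}$, and
$$\mathbb E\big[k_t\mathbb I_{k_t>k_*}\big]\le\mathbb E\big[k_t(k_t-1)\cdots(k_t-k_*)\big]\le\eta^{k_*+1}=\eta/\kappa .$$
Define
$$V=\frac{2700\rho}\kappa\sum_{t<T}k_t+6\rho\sum_{t<T}k_t\mathbb I_{k_t>k_*}.$$
Then $\mathbb EV\le2706\,\Theta$. By (4) and Markov's inequality, $V\le1/4$ except with probability $0.11$. On this event $k_t\rho\le1/4$ for all $t$. This follows from the definition of $V$ in crowded rounds, and from (3) in the others.

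**Rounds that are not attacked.** Work on the event $V\le1/4$. Lemma B.2 gives $S^+-S\ge-225k\rho$ in every round. In a quiet round $S<1$, so it gives $S^+-S\ge\min\{1,\kappa|c|\}-225k\rho$. Since $0\le S\le2$, summation yields
$$\sum_{t\text{ quiet}}\min\{1,\kappa|c_t|\}\le2+225\rho\sum_{t<T}k_t .$$
In a short quiet round, (3) gives $\kappa|c_t|\le12$, and hence $|c_t|\le\frac{12}\kappa\min\{1,\kappa|c_t|\}$. In a short crowded round, $|c_t|\le6k_t\rho$. If $k_t=0$, then $c_t=0$. Altogether,
$$\sum_{t\text{ short, not attacked}}|c_t|\le\frac{24}\kappa+V\le\frac12 .$$
These rounds therefore contribute a factor of at least $1/2$ to every $P_t$.

**Attacked rounds.** Let $M_t$ be the product of $1-c_j$ over the short attacked rounds $j<t$. Shortness depends only on $|c_j|$ and $k_j$. So, without conditioning on $V$, Lemma B.1 makes $M_t$ a martingale with $M_0=1$.

In these rounds $c_j^2\le36k_j^2\rho^2\le72k_j\rho/\kappa$. Therefore
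$$\mathbb E(M_T-1)^2\le(1+72\eta\rho/\kappa)^T-1\le e^{72\Theta}-1<0.001 .$$
By Doob's maximal inequality, $\min_{t\le T}M_t\ge1/2$ except with probability $0.004$.

**Conclusion.** Including the coupling, the total failure probability is at most $0.05+0.11+0.004<1/4$. Outside these failures, $P_t\ge1/4$ for all $t\le T$.

By Lemma B.3, every $(y,z)$ in the convex hull of the iterates then has $\langle\ell,y\rangle\ge1/4$. Hence $\|y\|^2\ge R^2/32$, and
$$f(y,z)-f^*\ge\min\{Q,Q_0\}\ge\mu R^2/64=\varepsilon.\qquad∎$$

### B.4 Proof of Proposition 4.2

Let $\Delta_t=f(x^t)-f^*$, and assume $\Delta_0>\varepsilon$. Put $\psi(r)=\min\{\max\{r,\varepsilon\},\Delta_0\}$.

If $\Delta_t>\varepsilon$, then $\|\nabla f(x^t)\|\ge\psi(\Delta_t)/R$. Inside the initial sublevel set this follows from convexity. Outside it, use that the slope of $f$ along the ray from $x^*$ through $x^t$ is nondecreasing.

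AutoBant does at least as well as the honest average. So whenever $\Delta_t>\varepsilon$,
$$\mathbb E[\Delta_{t+1}\mid\text{past}]\le\Delta_t-\frac\gamma2\|\nabla f(x^t)\|^2+\frac{L\gamma^2\sigma^2}{2G}\le\Delta_t-\frac{\gamma\,\psi(\Delta_t)^2}{4R^2}.$$

The function $U(r)=\int_0^r\psi^{-2}$ is nonnegative and concave, and $U(\Delta_0)\le2/\varepsilon$. By its tangent inequality, $U(\Delta_t)$ falls in conditional expectation by at least $\gamma/(4R^2)$ in each round before the hitting time. Summing over rounds bounds the expected hitting time by $8R^2/(\gamma\varepsilon)$. Substituting $\gamma$ gives the claim. ∎

## C Proofs for RetroBant

*Proof of Theorem 4.3.* Apply Lemma A.1 conditionally on the earlier stages, and square it. This gives (1) with $\beta=\delta$ and $\tau=\nu/\sqrt b+\delta$. Now apply Lemma A.2. The terms containing $\delta$ sum to at most $(8+12+7)\delta R$. ∎

*Proof of Proposition 4.5.* Let $\mu=2\sigma/(R\sqrt{GT})\le L$, and draw $\theta\sim\mathcal N(0,\frac{R^2}{4d}I)$. Take
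$$f_i(x)=f(x)=\hat f(x)=\frac\mu2\|x\|^2-\mu\langle\theta,x\rangle .$$
Exactly $G$ workers are honest, with noise $\mathcal N(0,\frac{\sigma^2}dI)$. The others send zero.

The reports amount to $GT$ noisy copies of $\theta$, which we may reveal in advance. The posterior is then Gaussian with covariance $\frac{R^2}{8d}I$. Each value or probe reveals one linear functional of $\theta$. After at most $d/2$ adaptive queries, the posterior is still Gaussian, and its covariance is $\frac{R^2}{8d}$ times a projector of rank at least $d/2$.

For any output $x$, the distance $\|x-\theta\|^2$ therefore stochastically dominates $\frac{R^2}{8d}\chi^2_{\lceil d/2\rceil}$. With probability tending to one as $d\to\infty$, we have both $\|x-\theta\|^2\ge R^2/32$ and $\|\theta\|\le R$. Hence some fixed $\theta$ with $\|\theta\|\le R$ gives error at least $\mu R^2/64=\sigma R/(32\sqrt{GT})$ with probability at least $1/2$. ∎

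## D Proofs for the Extensions

*Proof of Corollary 5.1.* Since $\gamma\le1/(2L)$ and $y^k=z^{k-1}$, smoothness and convexity give
$$\gamma\big(\hat f(z^k)-\hat f(\hat x^*)\big)\le\gamma\langle\nabla\hat f(y^k),z^k-\hat x^*\rangle+\tfrac14\gamma^2\|v^k\|^2 .$$
Now $x^k$ is the average of $z^1,\dots,z^k$, so summation and Jensen's inequality give (2).

Condition (1) holds with $\beta=\delta$ by Lemma A.1. With $A=\gamma T$ we have $\sum_k\alpha_k^2=A^2/T$ and $A^2(\tau^2/T+2\delta^2)\le R^2$. The rest of the proof of Lemma A.2 applies unchanged and bounds the error by $8R^2/A+7\delta R$. Substituting $\gamma$ finishes the proof. ∎

*Proof of Theorem 5.2.* A stage lasts $\mathbb E2^I\le2$ rounds on average. With $w=0$, selection needs only probes at $y^k$ and the running sum of the selected vectors. This proves the claims about cost.

With $w=0$, the selection rule also does not depend on the stage length, and the attackers do not know $I$. We may therefore realize a stage as the first $2^I$ rounds of a run of length $2^J$ that is independent of $I$.

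Condition on the earlier stages and put $\tilde\nu=\nu+2^{J/2}\delta$. Lemma A.1 gives
$$\|\bar g_j-\nabla\hat f(y^k)\|_{L^2}\le2^{-j/2}\tilde\nu\qquad(0\le j\le J).$$
Averaging over $I$ telescopes, so $\mathbb Ev^k=\mathbb E\bar g_J$. Hence $\|\mathbb Ee^k\|\le\beta:=2^{-J/2}\tilde\nu$. Moreover,
$$\|e^k\|_{L^2}\le\tilde\nu+\Big(\sum_{j=1}^JJ2^j\,\|\bar g_j-\bar g_{j-1}\|_{L^2}^2\Big)^{1/2}\le\tilde\nu+(1+\sqrt2)J\tilde\nu\le\tau:=4J\tilde\nu .$$
Expanding the square shows that (1) holds, so Lemma A.2 applies with stepsize $\gamma(\tau,\beta)$.

The choice of $J$ gives
$$J\le\log_2(2K),\qquad\tilde\nu\le3(\nu+\delta),\qquad\beta\le\nu/\sqrt K+2\delta .$$
Since $\log_2(2K)\le2\sqrt K$, the terms containing $\delta$ total $\mathcal O(\delta R)$, and the stated bound follows. ∎
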